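# The Exact Worst-Case Price of Approximating the Inverse Hessian in On-line Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bottou and Le Cun showed that on-line gradient descent is asymptotically as accurate as batch learning when its scaling matrices converge to the inverse Hessian, and asked whether cheaper matrices can do as well. We study this question for least squares in dimension $d$. We consider the plain on-line update, without averaging or a known horizon. Its scaling matrices may depend on the Hessian and on past inputs, but not on past labels. Over all semialgebraic families of matrices with $m$ parameters, the smallest worst-case ratio between the asymptotic excess costs of on-line and batch learning is an explicit number $\Lambda(d,m)$. This number is infinite when $m<d$, is never smaller than $4d^2/(9m)$, and is equivalent to $4d^2/(9m)$ when $d\ll m\ll d^2$. An algorithm that does not know the Hessian attains it with $\mathcal O(m)$ operations per example and $\mathcal O(m)$ working memory.

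**Keywords:** On-line learning, Scaling matrices, Statistical efficiency, Lower bounds.

## 1 Introduction

One pass of an on-line algorithm can extract asymptotically as much from a training set as an exact minimization of the empirical cost. Bottou and Le Cun (2005), extending Murata and Amari (1999), obtain this conclusion when each gradient is multiplied by a matrix that converges to the inverse Hessian. Such a matrix has $d(d+1)/2$ parameters, too many for a large system. Their paper therefore calls for inexpensive approximations that remain close to the Cramér-Rao bound, and ends by asking whether matrices of reduced rank would be enough.

Diagonal, low rank and Kronecker approximations are now common, and particular choices are well understood. The asymptotic covariance for convergent matrices is classical (Fabian, 1968). Vary et al. (2026) give lower bounds for a fixed, poorly chosen matrix. Ge et al. (2019) show that every stable sequence of scalar gains can lose a factor $\kappa/\log\kappa$ infinitely often, where $\kappa$ is a condition number. Wan and Fang (2026) bound the rank needed by a fixed correction of the identity under power law spectra.

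These results leave room for a better structure, or for a clever way of changing the matrix between iterations. This paper optimizes over both, for least squares and for matrices that do not depend on the labels. For every number of parameters, we find the best semialgebraic family of scaling matrices and its exact worst-case efficiency. To our knowledge, neither was known. The optimal matrices are singular and never converge. Approaching the Cramér-Rao bound within a constant factor requires a constant fraction of the parameters of a full matrix.

Sections 2 and 3 describe the setting, the results and their limits. The appendix contains the formal statements and the proofs.

## 2 On-line Learning with Constrained Scaling Matrices

The examples $z_t=(x_t,y_t)$ are independent and identically distributed. The inputs $x_t\in\mathbb R^d$, $d\ge2$, are bounded, and $\mathcal H=\mathbf E(xx')$ is positive definite. The labels are $y_t=x_t'\theta^*+\varepsilon_t$, where the noise is independent of the input and has mean zero and variance one. A *problem* is a choice of the input and noise distributions.

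The loss is $L(z,\theta)=\frac12(y-x'\theta)^2$, so the expected cost $C_\infty$ has Hessian $\mathcal H$. Starting from $\theta_0=0$, the on-line algorithm computes

$$\theta_t=\theta_{t-1}-\frac1t\,\Phi_t\,\frac{\partial L}{\partial\theta}(z_t,\theta_{t-1}).\tag{1}$$

With $\Phi_t=\mathcal H^{-1}$, the expected excess cost is equivalent to $d/(2t)$. This is the asymptotic level of batch learning, and the Cramér-Rao bound when the noise is Gaussian. We define the *inefficiency* of an algorithm as

$$\rho\;=\;\sup_{\theta^*}\ \limsup_{t\to\infty}\ \frac{2t}{d}\;\mathbf E\big(C_\infty(\theta_t)-C_\infty(\theta^*)\big).\tag{2}$$

It measures how many times more examples are needed to reach a given small excess cost.

A *family* $\mathcal F$ is a set of symmetric positive semidefinite matrices that is closed under multiplication by nonnegative scalars. An algorithm is *based on* $\mathcal F$ when it satisfies two conditions.

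i) Every $\Phi_t$ belongs to $\mathcal F$ and is bounded by a constant, which may depend arbitrarily on $t$. The factor $1/t$ in (1) is thus only a convention, and all gain schedules are allowed.

ii) $\Phi_t$ is a function of $x_1,\dots,x_{t-1}$ and of an independent random seed. This function may depend on the problem, hence on $\mathcal H$, but not on $\theta^*$.

Since the second derivative of the loss is $xx'$, condition ii) allows any rule that builds $\Phi_t$ from the curvature of past examples.

The quality of a family is the worst-case inefficiency of its best algorithm:

$$\rho(\mathcal F)=\sup_{\text{problems}}\ \ \inf_{\text{algorithms based on }\mathcal F}\ \rho .$$

We say that $\mathcal F$ has *at most $m$ parameters* when it is a semialgebraic set of dimension at most $m$. This covers the families obtained from $m$ real numbers, including the overall scale, by a fixed finite program of arithmetic operations, roots, matrix inversions and comparisons. Discrete choices, such as a sparsity pattern, are not counted.

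## 3 Learning Speed and Number of Parameters

### 3.1 A triangular algorithm

Write $\mathcal H^{-1}=\sum_{i=1}^d u_iu_i'$, where the $u_i$ are the columns of an upper triangular matrix. Column $u_i$ has only $i$ parameters. A set $S\subset\{1,\dots,d\}$ of columns therefore has

$$\mathrm{wt}(S)=\sum_{i\in S}i$$

parameters. At each iteration, draw a set $S_t$ with $\mathrm{wt}(S_t)\le m$, and use

$$\Phi_t=\sum_{i\in S_t}\frac{u_iu_i'}{f_i},\qquad f_i=\mathbf P\{i\in S_t\}.\tag{3}$$

This matrix equals $\mathcal H^{-1}$ on average. Direction $u_i$ is trained with a fraction $f_i$ of the examples, and its error is multiplied by $1/f_i$. Sampling conjugate directions is a known way to remove the condition number from deterministic quadratic minimization (Kovalev et al., 2018). Here the directions have unequal prices, and the cheap ones should be drawn more often.

The achievable vectors $f$ form the convex hull $\Delta_m$ of the indicator vectors of the sets of weight at most $m$. The best choice gives the inefficiency

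$$\Lambda(d,m)=\min_{f\in\Delta_m}\ \frac1d\sum_{i=1}^d\frac1{f_i},\tag{4}$$

with the convention $1/0=\infty$. Thus $\Lambda(d,m)$ is finite exactly when $m\ge d$.

Knowledge of $\mathcal H$ is unnecessary. Section A.2 reaches the same inefficiency by keeping each set for a while and estimating only the columns in use. This takes $\mathcal O(m)$ operations per example and $\mathcal O(m)$ working memory.

### 3.2 Optimality result

Our main result (section A.4) states that no other structure does better. For every $d\ge2$ and every $1\le m\le d(d+1)/2$,

$$\boxed{\ \min_{\mathcal F\text{ with at most }m\text{ parameters}}\rho(\mathcal F)\;=\;\Lambda(d,m).\ }\tag{5}$$

For $d=3$ and $m=3,4,5,6$, the values are $(3+2\sqrt2)/3$, $5/3$, $3/2$ and $1$. In general (section A.1),

$$\frac{4d^2}{9m}\;\le\;\Lambda(d,m)\;\le\;1+\frac{4(d+1)^3}{9d\,(m-d)},\tag{6}$$

where the upper bound assumes $m>d$.

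The lower bound in (5) has two ingredients. First, choosing the Hessian amounts to choosing the coordinates in which the family is viewed. Along a suitable sequence of Hessians, any family with $m$ parameters degenerates into sums of triangular columns of total weight at most $m$. Second, an iteration gains information essentially only in the range of its scaling matrix.

The bound is not caused by a few bad iterations. It also holds for the excess cost accumulated over the whole run (section A.3).

### 3.3 Usual approximations

Section A.5 derives three consequences for algorithms satisfying i) and ii).

- Matrices of rank at most $k$ have $\rho(\mathcal F)=d/k$ exactly.
- A family has finite $\rho(\mathcal F)$ if and only if its closure contains all positive semidefinite matrices of rank one. Diagonal, block diagonal, banded and Kronecker matrices all fail this test. So do the inverses of the approximations $\lambda I+M$ of the Hessian with $M\succeq0$ of rank at most $d-2$.
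- Suppose a family has fewer than $d(d+1)/2$ parameters. Selecting one of its matrices for each problem, and varying only the scalar gain, gives an unbounded inefficiency.

The Hessians used to prove (5) can be extremely ill conditioned. Section A.6 obtains the lower bound $d^2/(275m)$ with a polynomial condition number. It assumes a bound on the covering numbers of the family in place of semialgebraicity.

### 3.4 Discussion

Suppose that an iteration costs one unit per parameter. The worst-case work needed for a given accuracy is then proportional to $m\Lambda(d,m)\ge4d^2/9$, against $d(d+1)/2$ for the full matrix. The largest possible saving is a factor $\frac98(1+\frac1d)$. Cheaper iterations are paid for almost entirely by additional examples.

This conclusion concerns the update (1). Averaging the iterates reaches the Cramér-Rao bound with scalar gains (Ruppert, 1988; Polyak and Juditsky, 1992), and mini-batches can amortize the cost of a full matrix (Godichon-Baggioni and Werge, 2023). Result (5) shows that some departure from our setting is necessary to be efficient with few parameters.

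Three other limits should be kept in mind. The results are asymptotic in $t$ and concern the worst Hessian, so a structure that fits the actual Hessian can do much better. They do not cover schedules tuned to a known final iteration. Finally, Bottou and Le Cun also allow $\Phi_t$ to depend on past labels. Such a rule could run another estimator on the side and use $\Phi_t$ to steer $\theta_t$ toward it. We make no claim about label-dependent rules, which include those built from observed gradients.

## 4 Conclusion

For on-line least squares without averaging, and with scaling matrices that ignore the labels, the worst-case trade-off between parameters and examples is exactly (4). The best use of $m$ parameters is to represent a few columns of a triangular factor of the inverse Hessian, and to keep changing which ones.

## A Mathematical discussion

### A.1 Problem setup

A prime denotes transposition, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Frobenius norm. Projections are orthogonal. The space $V_i$ is spanned by the basis vectors $e_1,\dots,e_i$.

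**Change of coordinates.** Given a factorization $\mathcal H=R'R$, define

$$\xi_t=(R')^{-1}x_t,\qquad w_t=R(\theta_t-\theta^*),\qquad A_t=\tfrac1t R\Phi_tR'.$$

Then $\mathbf E(\xi\xi')=I$, the excess cost is $|w_t|^2/2$, and (1) becomes

$$w_t=w_{t-1}-A_t\xi_t(\xi_t'w_{t-1}-\varepsilon_t).\tag{7}$$

Our lower bounds use the *spherical problem* associated with an invertible matrix $R$. Its inputs are $x=R'\xi$, with $\xi$ uniform on the sphere of radius $\sqrt d$. Its noise is any noise allowed in section 2.

**Triangular families.** Let $\mathcal B$ be the group of upper triangular matrices with positive diagonal, acting by $A\mapsto RAR'$. The orbit of $\sum_{i\in S}e_ie_i'$ is

$$O_S=\Big\{\sum_{i\in S}v_iv_i'\ :\ v_i\in V_i,\ e_i'v_i>0\Big\}.$$

Every positive semidefinite $A$ belongs to some $O_S$. Indeed, if $A_{dd}=0$, the last row and column vanish. Otherwise they vanish after subtracting $v_dv_d'$, where $v_d=Ae_d/\sqrt{A_{dd}}$. One then continues with the remaining block, which is positive semidefinite.

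This elimination recovers the vectors $v_i$ from the matrix, so $O_S$ has dimension exactly $\mathrm{wt}(S)$. The *triangular family*

$$\mathcal T_m=\bigcup_{\mathrm{wt}(S)\le m}O_S$$

therefore has at most $m$ parameters.

**Proof of (6).** Let $s=\sum_{i\le d}\sqrt i$, which lies between $\frac23d^{3/2}$ and $\frac23(d+1)^{3/2}$. Every $f\in\Delta_m$ satisfies $\sum if_i\le m$. The Cauchy-Schwarz inequality then gives $\sum1/f_i\ge s^2/m$, and the lower bound follows.

Conversely, each vertex of the polytope $\{f\in[0,1]^d:\sum if_i\le m-d\}$ has at most one fractional coordinate. Rounding this coordinate either way gives a set of weight at most $m$. Hence the polytope is contained in $\Delta_m$. It contains the point $f_i=(1+s\sqrt i/(m-d))^{-1}$, which gives the upper bound. □

### A.2 Convergence speed of the triangular algorithm

**Theorem 1.** *Let $m\ge d$. There is an algorithm based on $\mathcal T_m$, depending only on $d$ and $m$, whose inefficiency is at most $\Lambda(d,m)$ on every problem. It uses $\mathcal O(m)$ arithmetic operations per example and $\mathcal O(m)$ real numbers of working memory.*

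The distribution of the sets $S$ depends only on $d$ and $m$ and is regarded as part of the program. We need a lemma on matrices that are held fixed over blocks of iterations.

**Lemma 1.** *Let $0=t_0<t_1<\cdots$ satisfy $t_n/t_{n-1}\to1$. In the block $t_{n-1}<t\le t_n$, let $A_t=B_n/t_n$ during the last $\ell_n\ge1$ iterations, and $A_t=0$ before them. Assume $\ell_n\sim t_n-t_{n-1}$, write $h_n=\ell_n/t_n$, and suppose that*

*i) $B_n\succeq0$ is determined before these $\ell_n$ iterations and is independent of $w_{t_{n-1}}$;*

*ii) $\|B_n\|\le c_n$ for constants $c_n\ge1$ such that $c_n^2h_n\to0$;*

*iii) $\mathbf E B_n\to I$ and $\mathbf E\,\mathrm{tr}(B_n^2)\to\beta$.*

*Then $\limsup t\,\mathbf E|w_t|^2\le\beta$.*

*Proof.* Consider a late block and drop the subscript $n$. Let $\gamma=1/t_n\le h$, let $c$ bound $|\xi|^2$, and let $v_0,\dots,v_\ell$ be the successive values of $w$ over the active iterations. By (7),

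$$\mathbf E|v_{s+1}|^2\le(1+c\gamma^2c_n^2)\,\mathbf E|v_s|^2-2\gamma\,\mathbf E(v_s'Bv_s)+\gamma^2\,\mathbf E\,\mathrm{tr}(B^2).\tag{8}$$

We have $\ell\gamma^2c_n^2\le h^2c_n^2=\mathrm o(h)$. Omitting the negative term therefore gives, uniformly in $s\le\ell$,

$$\mathbf E|v_s|^2\le(1+\mathrm o(1))\,\mathbf E|v_0|^2+\mathcal O(\gamma h).\tag{9}$$

Given $B$ and $v_0$, the mean of $v_s$ is $(I-\gamma B)^sv_0$. Jensen's inequality and the independence of $B$ and $v_0$ yield

$$\mathbf E(v_s'Bv_s)\ge(1-2hc_n)\,\mathbf E(v_0'Bv_0)\ge(1-\mathrm o(1))\,\mathbf E|v_0|^2 .$$

Sum (8) over the block, and use $t_n/t_{n-1}=1+h_n+\mathrm o(h_n)$. The numbers $p_n=t_n\mathbf E|w_{t_n}|^2$ then satisfy

$$p_n\le(1-h_n+\mathrm o(h_n))\,p_{n-1}+(\beta+\mathrm o(1))\,h_n .$$

Fix $0<\delta<1$ and let $\bar p=(\beta+\delta)/(1-\delta)$. For large $n$, we get $p_n-\bar p\le(1-(1-\delta)h_n)(p_{n-1}-\bar p)$. Moreover $\sum h_n=\infty$, because $h_n\sim\log(t_n/t_{n-1})$. Hence $\limsup p_n\le\bar p$, and $\delta$ is arbitrary. Inequality (9) extends the bound to the iterations inside the blocks. □

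With blocks of length one, the lemma shows that (3) has inefficiency at most $\frac1d\sum1/f_i$.

*Proof of theorem 1.* Take $R\in\mathcal B$ with $\mathcal H=R'R$, so that $u_i=R^{-1}e_i$. Let $f$ attain (4). Block $n$ consists of $2n$ iterations with $\Phi_t=0$, followed by $\ell_n=n^2$ active iterations. Thus $h_n\sim3/n$.

At the start of the block, draw a fresh set $S$ of weight at most $m$ with inclusion probabilities $f_i$. Perform the following steps in parallel for all $i\in S$.

1. Start from $v=e_i$. For each of the first $n$ inputs $x$, replace $v$ by $v-n^{-1/2}(x'v)P_{i-1}x$, where $P_{i-1}$ projects on $V_{i-1}$.
2. Let $\hat\sigma^2$ be the average of $(x'v)^2$ over the next $n$ inputs.
3. Set $\hat u_i=v/\hat\sigma$. If this is undefined or $|\hat u_i|^2>\log n$, set $\hat u_i=0$.

The active iterations use $\Phi_t=(t/t_n)\sum_{i\in S}\hat u_i\hat u_i'/f_i$, which belongs to $\mathcal T_m$. Each index $i$ needs $\mathcal O(i)$ memory and operations per example, and $d\le m$. This gives the announced costs.

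Let $v^*=R_{ii}u_i$. Throughout step 1, the difference $v-v^*$ lies in $V_{i-1}$, so $(v-v^*)'\mathcal Hv^*=0$. Each update therefore multiplies $\mathbf E|v-v^*|^2$ by at most $1-2\lambda_{\min}(\mathcal H)n^{-1/2}+\mathcal O(1/n)$, and adds $\mathcal O(1/n)$. After $n$ updates, $\mathbf E|v-v^*|^2=\mathcal O(n^{-1/2})$.

We have $v^{*\prime}\mathcal Hv^*=R_{ii}^2$. Chebyshev's inequality, applied to steps 1 and 2, shows that $|\hat u_i-u_i|=\mathcal O(n^{-1/8})$ with probability $1-\mathcal O(n^{-1/4})$. On this event, the matrix $B_n=\sum_{i\in S}R\hat u_i\hat u_i'R'/f_i$ is within $\mathrm o(1)$ of $\sum_{i\in S}e_ie_i'/f_i$. In all cases $\|B_n\|=\mathcal O(\log n)$.

Consequently $\mathbf EB_n\to I$ and $\mathbf E\,\mathrm{tr}(B_n^2)\to\sum1/f_i=d\Lambda(d,m)$. Since $B_n$ depends only on $S$ and on the first $2n$ inputs of its block, lemma 1 applies. □

### A.3 Information gained by an iteration

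All our lower bounds follow from the next theorem.

**Theorem 2.** *Consider a family $\mathcal F$ and the spherical problem associated with $R$. Let $W\succ0$, $\eta\ge0$ and $\omega\ge\max(d,\mathrm{tr}\,W,\|W^{-1}\|)$. Suppose that every $A\in R\mathcal FR'$ admits a projection $\Pi$ such that*

$$\mathrm{tr}(W\Pi)\le1\qquad\text{and}\qquad\|A(I-\Pi)\|\le\eta\|A\|.\tag{10}$$

*Draw $\theta^*$ so that $w_0$ is uniform on $\{\sqrt d\,e_1,\dots,\sqrt d\,e_d\}$. Then every algorithm based on $\mathcal F$ satisfies*

$$\rho\;\ge\;\liminf_{T\to\infty}\frac1{d\log T}\sum_{t\le T}\mathbf E|w_t|^2\;\ge\;\frac{(\mathrm{tr}\,W^{1/2})^2}{d\,(1+8\omega^5\eta)}.$$

The proof tracks the inverse of the second moment matrix of the error. The following lemma is the usual comparison of an arbitrary gain with the Kalman gain, written in information form. See Ollivier (2018) for the relation between (1) and Kalman filtering.

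**Lemma 2.** *Let $\Sigma\succ0$, $J=\Sigma^{-1}$ and $a,\xi\in\mathbb R^d$. The matrix $\tilde\Sigma=(I-a\xi')\Sigma(I-\xi a')+aa'$ is positive definite, and*

$$\tilde\Sigma^{-1}=J+\xi\xi'-\frac{bb'}q,\qquad b=Ja-(1-\xi'a)\xi,\qquad q=(1-\xi'a)^2+a'Ja>0.$$

*Proof.* Put $s=1+\xi'\Sigma\xi$, $k=\Sigma\xi/s$ and $J_+=J+\xi\xi'$. Then $J_+^{-1}=\Sigma-skk'$ and $J_+k=\xi$. Completing the square gives $\tilde\Sigma=J_+^{-1}+s(a-k)(a-k)'$. The Sherman-Morrison formula yields the result, because $J_+(a-k)=b$ and $1/s+(a-k)'J_+(a-k)=q$. □

*Proof of theorem 2.* The first inequality follows from (2), since $\theta^*$ takes finitely many values.

Let $\Sigma_t$ be the conditional expectation of $w_tw_t'$ given the seed and the inputs up to time $t$, and let $J_t=\Sigma_t^{-1}$. We have $\Sigma_0=I$. Because $A_t$ ignores the labels, equation (7) shows that $\Sigma_t$ is obtained from $\Sigma_{t-1}$ as in lemma 2, with $\xi=\xi_t$ and $a=A_t\xi_t$. In particular $J_t\preceq J_{t-1}+\xi_t\xi_t'$, so $\|J_{t-1}\|\le\omega t$.

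Fix the seed and the inputs before time $t$, and write $\mathbf E_\xi$ for the expectation over $\xi_t$. Set

$$A=A_t,\quad M=J_{t-1}A,\quad\mu=\|M\|,\quad\sigma=\|\Sigma_{t-1}\|,\quad F=\|W^{1/2}(M-I)\|_F^2 .$$

We shall bound the expected gain

$$g=\mathbf E_\xi\,\mathrm{tr}\big(W(J_t-J_{t-1})\big)=\mathrm{tr}\,W-\mathbf E_\xi(b'Wb/q).$$

*Step 1: gains of arbitrary size.* We claim that

$$g\le\max(\mathrm{tr}\,W-F,\,0)+18\omega^6\sigma.\tag{11}$$

Let $\zeta=8\omega^4\sigma$. If $\zeta>1$, the claim follows from $g\le\omega$. Assume $\zeta\le1$, which implies $d\sigma\le1$. Since $a=\Sigma_{t-1}M\xi$ and $|\xi|^2=d$,

$$b=(M-I)\xi+(\xi'a)\xi,\qquad|\xi'a|\le d\sigma\mu,\qquad a'J_{t-1}a\le d\sigma\mu^2 .$$

It follows that

$$\mathbf E_\xi(b'Wb)\ge F-2\omega^3\sigma(1+\mu)^2,\qquad q\le1+2\omega\sigma(1+\mu)^2 .$$

Furthermore $\|M-I\|^2\le\omega F$ and $\omega\ge2$, so $(1+\mu)^2\le8+2\omega F\le4\omega(1+F)$. Therefore

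$$\mathbf E_\xi\Big(\frac{b'Wb}q\Big)\ge\frac{F-\zeta(1+F)}{1+\zeta(1+F)}=\frac{1+F}{1+\zeta(1+F)}-1 .$$

The right side increases with $F$, and is at least $F-\zeta(1+F)^2$. Evaluating it at $\min(F,\mathrm{tr}\,W)$ proves (11), because $\zeta(1+\omega)^2\le18\omega^6\sigma$.

*Step 2: the range of $A$.* Suppose $F<\mathrm{tr}\,W$. Then $\mu\le1+\omega\le2\omega$, so $\|A\|\le\sigma\mu\le2\omega\sigma$. Take $\Pi$ as in (10), and let $Q=I-\Pi$. We have

$$\|MQ\|\le\|J_{t-1}\|\,\eta\|A\|\le2\omega^2\eta t\sigma,$$

and thus

$$F\ge\|W^{1/2}(M-I)Q\|_F^2\ge\mathrm{tr}(WQ)-2\,\mathrm{tr}(WMQ)\ge\mathrm{tr}\,W-1-4\omega^3\eta t\sigma .$$

Together with (11), this shows that in all cases

$$g\le1+(4\omega^3\eta t+18\omega^6)\,\mathrm{tr}\,\Sigma_{t-1}.\tag{12}$$

*Step 3: summation.* Let $r_t=\mathbf E|w_t|^2=\mathbf E\,\mathrm{tr}\,\Sigma_t$, which is finite, and let $X_t=\mathbf E\,\mathrm{tr}(WJ_t)$. By (12),

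$$X_t\le\mathrm{tr}\,W+t+\sum_{s=1}^t(4\omega^3\eta s+18\omega^6)\,r_{s-1}.$$

Since $\sum_{t\ge s}t^{-2}\le2/s$, we obtain for every fixed $\delta>0$

$$\sum_{t=1}^T\frac{X_t}{t^2}\le\log T+(8\omega^3\eta+\delta)\sum_{t=1}^Tr_t+\mathcal O(1).$$

Let $\nu=(\mathrm{tr}\,W^{1/2})^2\le d\,\mathrm{tr}\,W\le\omega^2$. The Cauchy-Schwarz inequality, applied to $\mathrm{tr}\,W^{1/2}=\mathbf E\,\mathrm{tr}(W^{1/2}J_t^{1/2}\Sigma_t^{1/2})$, gives $\nu\le X_tr_t$. Hence $r_t+\nu X_t/t^2\ge2\nu/t$. Summing over $t$ yields

$$(1+8\omega^5\eta+\nu\delta)\sum_{t=1}^Tr_t\ge\nu\log T-\mathcal O(1).$$

The theorem follows because $\delta$ is arbitrary. □

### A.4 Optimality of the triangular family

**Theorem 3.** *Let $1\le m\le d(d+1)/2$. Every family with at most $m$ parameters satisfies $\rho(\mathcal F)\ge\Lambda(d,m)$. Equality holds for $\mathcal F=\mathcal T_m$.*

The proof uses three lemmas. The first is a real form of Borel's fixed point theorem (Borel, 1956; Vinberg, 1961), which we prove for completeness. Degenerating to a triangular fixed point is the idea behind generic initial ideals (Galligo, 1974). It has also been used for lower bounds on border rank (Buczyńska and Buczyński, 2021).

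Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$ in the entries of a symmetric matrix. The group $\mathcal B$ acts on it by $(R\cdot p)(RAR')=p(A)$. Limits of subspaces are taken in the Grassmannian, so they preserve dimension.

**Lemma 3.** *For every subspace $\mathcal I\subset\mathcal P_k$, there are $R_n\in\mathcal B$ such that $R_n\cdot\mathcal I$ converges to a $\mathcal B$-invariant subspace.*

*Proof.* List the one-parameter subgroups $s\mapsto I+se_ae_b'$, $a<b$, by decreasing value of $b-a$. Append the subgroups $s\mapsto\exp(se_ae_a')$, and call the resulting list $g_1,g_2,\dots$ These subgroups generate $\mathcal B$.

The group $N_l$ generated by $g_1,\dots,g_l$ is normal in $\mathcal B$. In the first part of the list, $N_l$ consists of the unit triangular matrices supported on the positions listed so far. Conjugation by $\mathcal B$ only spreads an entry upward and to the right, hence to earlier positions. In the second part, $N_l$ contains all unit triangular matrices, and therefore all commutators.

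For any subspace $\mathcal J$, the Plücker coordinates of $g_l(s)\cdot\mathcal J$ are polynomials in $s$ or linear combinations of real exponentials. Dividing by the dominant term shows that this subspace has a limit as $s\to\infty$. The limit is fixed by $g_l$. If $\mathcal J$ is fixed by $N_{l-1}$, normality shows that every $g_l(s)\cdot\mathcal J$ is too, and so is the limit.

Starting from $\mathcal I$, take these limits successively for $l=1,2,\dots$ All the subspaces obtained lie in the closure of the orbit of $\mathcal I$, and the last one is fixed by $\mathcal B$. □

We also use a standard fact. Let $X$ be a semialgebraic set of symmetric matrices, of dimension $n\ge1$, closed under multiplication by positive scalars. Let $h_X(k)$ be the codimension in $\mathcal P_k$ of the polynomials vanishing on $X$. *For large $k$, $h_X(k)$ is a polynomial in $k$ of degree $n-1$.* Indeed, the ring of polynomial functions on $X$ is graded and has Krull dimension $n$ (Bochnak, Coste and Roy, 1998, section 2.8), so Hilbert's theorem applies (Bruns and Herzog, 1993, theorem 4.1.3).

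**Lemma 4.** *Let $\mathcal F$ have at most $m$ parameters, and let $\eta>0$. There is $R\in\mathcal B$ such that every $A\in R\mathcal FR'$ admits some $\bar A\in\mathcal T_m$ with $\|A-\bar A\|\le\eta\|A\|$.*

*Proof.* We may assume $\mathcal F\ne\{0\}$. By the above fact, we can choose $k$ such that

$$h_{\mathcal F}(k)<h_{O_S}(k)\quad\text{whenever }\mathrm{wt}(S)>m.\tag{13}$$

Apply lemma 3 to the space $\mathcal I\subset\mathcal P_k$ of polynomials vanishing on $\mathcal F$. The invariant limit $\mathcal I^*=\lim R_n\cdot\mathcal I$ has codimension $h_{\mathcal F}(k)$.

Suppose that no $R_n$ has the required property. There are then matrices $A_n\in R_n\mathcal FR_n'$ of norm one whose distance to $\mathcal T_m$ is at least $\eta$. Along a subsequence, they converge to a positive semidefinite matrix $A\notin\mathcal T_m$. Thus $A\in O_S$ for some $S$ with $\mathrm{wt}(S)>m$.

Every $p\in\mathcal I^*$ is a limit of polynomials $p_n\in R_n\cdot\mathcal I$. Since $p_n(A_n)=0$, we have $p(A)=0$. By invariance, all polynomials of $\mathcal I^*$ vanish on the whole orbit $O_S$. Therefore $h_{O_S}(k)\le h_{\mathcal F}(k)$, which contradicts (13). □

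The last lemma uses the determinantal distribution of a projection (see Lyons, 2003).

**Lemma 5.** *If $\Pi$ projects on the range of a matrix of $\mathcal T_m$, then $(\Pi_{11},\dots,\Pi_{dd})\in\Delta_m$.*

*Proof.* The case $\Pi=0$ is clear. Otherwise the matrix belongs to $O_S$, with $S=\{s_1<\dots<s_k\}$ and $\mathrm{wt}(S)\le m$. Gram-Schmidt orthogonalization gives $\Pi=YY'$, where $Y$ has $k$ orthonormal columns and column $l$ lies in $V_{s_l}$.

For each set $U$ of $k$ rows, let $p(U)$ be the square of the corresponding minor of $Y$. By the Cauchy-Binet formula, the $p(U)$ sum to one. The same formula, applied after replacing row $y_i'$ of $Y$ by zero, gives

$$\sum_{U\not\ni i}p(U)=\det(I-y_iy_i')=1-\Pi_{ii}.$$

The diagonal of $\Pi$ is thus the average of the indicator vectors of the sets $U$ under $p$.

If $p(U)>0$, some term in the expansion of the minor is nonzero. This term matches each column $l$ with a distinct row of $U$ of index at most $s_l$. Hence $\mathrm{wt}(U)\le\mathrm{wt}(S)\le m$. □

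*Proof of theorem 3.* Given $\eta>0$, take $R$ from lemma 4. For $A\in R\mathcal FR'$, let $\Pi$ project on the range of $\bar A$. Then

$$\|A(I-\Pi)\|=\|(A-\bar A)(I-\Pi)\|\le\eta\|A\|,$$

and the diagonal of $\Pi$ belongs to $\Delta_m$ by lemma 5.

Suppose $m\ge d$. Write $\Lambda=\Lambda(d,m)$, and let $f^*$ attain (4). First order optimality on the convex set $\Delta_m$ gives

$$\sum_i\frac{f_i}{(f_i^*)^2}\le\sum_i\frac1{f_i^*}=d\Lambda\qquad\text{for all }f\in\Delta_m .$$

Let $W$ be diagonal with entries $W_{ii}=1/(d\Lambda(f_i^*)^2)$. Then $\mathrm{tr}(W\Pi)\le1$ and $(\mathrm{tr}\,W^{1/2})^2=d\Lambda$. Theorem 2 gives $\rho(\mathcal F)\ge\Lambda/(1+8\omega^5\eta)$. Since $\omega$ does not depend on $\eta$, we conclude that $\rho(\mathcal F)\ge\Lambda$. Theorem 1 gives equality for $\mathcal T_m$.

Suppose $m<d$. Then $\Pi_{dd}=0$, so $W=\mathrm{diag}(1/d,\dots,1/d,N)$ satisfies (10) for every $N>0$. Letting $\eta\to0$ gives $\rho(\mathcal F)\ge N/d$, hence $\rho(\mathcal F)=\infty$. □

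### A.5 Particular families

**Theorem 4.**

*i) For $1\le k\le d$, the positive semidefinite matrices of rank at most $k$ satisfy $\rho(\mathcal F)=d/k$.*

*ii) Let $\mathcal F$ be any family. If its closure contains $vv'$ for every vector $v$, then $\rho(\mathcal F)\le d$. Otherwise $\rho(\mathcal F)=\infty$.*

*iii) Let $\mathcal F$ have at most $d(d+1)/2-1$ parameters. For every $c>0$, there is a problem on which every algorithm based on the multiples of a single matrix of $\mathcal F$ has $\rho\ge c$.*

*Proof.* i) For the lower bound, apply theorem 2 with $W=I/k$, $\eta=0$, and $\Pi$ the projection on the range of $A$. For the upper bound, use (3) with a uniformly drawn set of $k$ indices.

ii) In the first case, draw $i$ uniformly at each iteration, and use a matrix of $\mathcal F$ within distance $1/t$ of $d\,u_iu_i'$. Lemma 1, with blocks of length one, gives $\rho\le d$.

In the second case, let $v$ be a unit vector such that $vv'$ is outside the closure, and let $\Pi=I-vv'$. A positive semidefinite matrix with $\Pi\Phi\Pi=0$ is a multiple of $vv'$. By compactness, there is $\alpha>0$ such that $\|\Pi\Phi\Pi\|\ge\alpha\|\Phi\|$ on $\mathcal F$.

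Take $R=\Pi+\delta vv'$ with $0<\delta<1$. For $A=R\Phi R'$, we have $\|A\|\ge\alpha\|\Phi\|$ and $|Av|\le\delta\|\Phi\|$. Theorem 2 therefore applies with $\eta=\delta/\alpha$ and

$$W=\Pi/d+Nvv',\qquad N\ge1,\qquad\omega=d+N.$$

It gives $\rho\ge N/(d(1+8\omega^5\eta))$. Let $\delta\to0$, then $N\to\infty$.

iii) Take $R$ from lemma 4, with $m=d(d+1)/2-1$. All matrices of $\mathcal T_m$ are singular. Each $A\in R\mathcal FR'$ thus admits a unit vector $v$ with $|Av|\le\eta\|A\|$. Apply theorem 2 to the multiples of the selected matrix, with $W$ and $\omega$ as in ii). The resulting bound does not depend on the matrix. It exceeds $c$ when $N$ is large and then $\eta$ is small. □

### A.6 Polynomial condition numbers

The next result needs no algebraic assumption. Its hypothesis holds, for instance, when the matrices of norm one in $\mathcal F$ form a Lipschitz image of the cube $[0,1]^m$. We have not optimized the constants or the exponents, which are large.

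**Theorem 5.** *Let $d\ge4$, $d\le m\le d^2$ and $K\ge1$. Suppose that, for every $0<\delta<1$, the set of matrices of norm one in $\mathcal F$ contains a $\delta$-net with at most $(K/\delta)^m$ elements. Then there is a problem on which every algorithm based on $\mathcal F$ satisfies*

$$\rho\ge\frac{d^2}{275\,m}.$$

*Its Hessian has two distinct eigenvalues and condition number $(16K)^{10}(20d)^{50}$.*

*Proof.* Set

$$n=\lfloor d/2\rfloor,\qquad j=\lceil10m/d\rceil,\qquad\omega=20d,\qquad\beta=\frac1{16K\omega^5}.$$

Let $P$ project on a uniformly drawn subspace of dimension $n$, and let $Q=I-P$.

*Choice of the subspace.* If $u$ is a uniform unit vector, $|Qu|^2$ has density proportional to $x^{(d-n)/2-1}(1-x)^{n/2-1}$. Comparing the integrals over $[0,\beta^2]$ and $[0,\frac12]$ gives

$$\mathbf P\{|Qu|\le\beta\}\le2^{d/2}\beta^{d-n}\le(2\beta)^{d/2}.$$

Call a subspace $U$ of dimension $j$ *bad* if $|Qu|\le\beta|u|$ on $U$. By rotation invariance, the probability of this event does not depend on $U$. Taking $U$ to be the span of $j$ independent uniform unit vectors bounds this probability by $(2\beta)^{jd/2}\le(2\beta)^{5m}$.

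Fix a $\beta^4$-net as in the hypothesis. To each element $\Psi$ having at least $j$ eigenvalues of size at least $2\beta^2$, associate the span of $j$ leading eigenvectors. The probability that one of these spans is bad is at most

$$(K/\beta^4)^m(2\beta)^{5m}=(32K\beta)^m<1.$$

Fix $P$ such that none is bad, and define

$$R=Q+\beta^5P,\qquad W=\frac Q{2d}+\frac P{2j}.$$

The Hessian $R'R$ has condition number $\beta^{-10}$, and $\omega\ge\max(d,\mathrm{tr}\,W,\|W^{-1}\|)$. We now verify (10), with $\eta=2\beta$, for $A=R\Phi R'$, where $\Phi\in\mathcal F$ has norm one.

*First case: $\Phi$ has at least $j$ eigenvalues of size at least $3\beta^2$.* A nearest element $\Psi$ of the net then has an associated span, which is not bad. Hence $\Psi\succeq2\beta^2uu'$ for a unit vector $u$ with $|Qu|>\beta$. It follows that

$$\|A\|\ge\|Q\Phi Q\|\ge2\beta^4-\beta^4=\beta^4,$$

whereas $\|AP\|\le\beta^5$. We can take $\Pi=Q$.

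*Second case: $\Phi$ has fewer than $j$ such eigenvalues.* Let $V$ be the subspace of the range of $P$ orthogonal to their eigenvectors, and let $I-\Pi$ project on $V$. Since $V$ has codimension less than $j$ in the range of $P$, we have $\mathrm{tr}(W\Pi)\le1$. Moreover $\|A\|\ge\beta^{10}$, so every unit vector $v\in V$ satisfies

$$|Av|^2\le\|A\|\,v'Av\le3\beta^{12}\|A\|\le3\beta^2\|A\|^2 .$$

In both cases (10) holds. Finally, $8\omega^5\eta\le1$, $n\ge2d/5$ and $jd\le11m$. Theorem 2 gives $\rho\ge n^2/(4jd)\ge d^2/(275m)$. □
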